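\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\Ex}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\soft}{sp}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Anything Goes in Fair Federated Bilevel Learning:\\ A Classification of Its Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated bilevel optimization has been proposed as a way to learn group-fair models: the clients share one vector of group weights, each trains its own weighted model, and the weights are tuned on group-balanced validation data. Known algorithms find stationary points of this objective. Since both levels are built from the same convex losses, one may expect it to have far more structure than a general nonconvex function. In this paper, we determine exactly which functions arise from nondegenerate strongly convex losses. The answer depends on the clients' inverse group frequencies. If they coincide, every stationary point is a global minimizer. If they span a line, the objective is restricted along that line and nowhere else. Otherwise every smooth function occurs, and this takes only three clients, however many groups there are. We also prove a bound on the loss at stationary points that is sharp in the heterogeneity and the condition number. Finally, we study logistic regression with identical group distributions at all clients. With four or more groups, any difference in group proportions allows the optimal weights to lie anywhere in the simplex, and the model trained with them can have arbitrarily many times the excess balanced loss of unweighted training.
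\end{abstract}

\section{Introduction}
In bilevel optimization, an outer variable is judged through the solution of an inner problem. In federated learning~\cite{mcmahan}, the data that define these problems are spread over clients. Li, Huang and Huang~\cite{li22} combined the two by giving every client its own inner problem, and showed that their algorithms FedBiO and FedBiOAcc reach approximate stationary points. Their application is group fairness. The outer variable is a vector $\omega$ of weights on $K$ sensitive groups. Each client fits a model to its $\omega$-weighted data and evaluates it on a validation set in which the groups are equally represented. The average validation loss $h(\omega)$ is minimized, and the resulting weights are then used to train one model with FedAvg.

The convergence theory treats $h$ as an arbitrary smooth function, but $h$ looks very special. The same group losses appear at both levels, and $\omega$ enters the inner problem linearly. Each client even has an obvious best choice, its inverse group frequencies, which we call its \emph{ideal weights}. Its validation loss never increases as $\omega$ moves straight toward them. This suggests that the solution is a compromise among the ideal weights, and that a group which is rare everywhere will be weighted up. We therefore ask: \emph{which functions of $\omega$ can the fair objective be?}

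In this work, we answer this question by a classification with three cases, according to whether the ideal weights span a point, a line, or more. In the last case no structure survives. The proof has two steps. We first write each client's objective as a linear differential operator applied to a convex potential, and solve the resulting equation with convexity ignored. We then restore convexity by adding potentials whose effects cancel among the clients. Such potentials can be built at any point that lies on a hyperplane separating two ideal weights. With three non-collinear clients, every point does.

We then turn to the experimental setting of~\cite{li22}, where the model is logistic regression and the clients differ only in their group proportions. The potentials are now tied together, and a different argument is needed. We summarize the contributions as follows:
\begin{enumerate}
\item We give necessary and sufficient conditions for a smooth function to be the objective of a nondegenerate instance, for every number of clients and groups and all group proportions (Theorem~\ref{thm:class}). With three non-collinear clients every smooth function occurs, at a condition number that depends only on the proportions.
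\item We determine what stationarity certifies (Theorem~\ref{thm:stat}). If the proportions differ by a relative amount $\rho$ and the losses have condition number $\kappa$, the worst excess loss of a stationary point scales as $\kappa\rho^2$.
\item We show that logistic regression is just as expressive, up to uniform approximation and rescaling (Theorem~\ref{thm:own}). Even with identical group distributions, its optimal weights can be anywhere as soon as $K\ge4$ and two clients have different proportions (Theorem~\ref{thm:shared}). The number four is sharp.
\end{enumerate}

\noindent\textbf{Organization.} Section 2 reviews related works and Section 3 defines the problem. Section 4 explains the cancellation among clients. Section 5 states the classification and the stationarity bound, Section 6 treats logistic regression, and Section 7 concludes. The proofs are in the appendices.

\noindent\textbf{Notations.} We write $\A=\{\omega\in\R^K:\sum_a\omega_a=1\}$, $E=\{z\in\R^K:\sum_a z_a=0\}$, $\Delta=\A\cap\R^K_{\ge0}$ and $u=\one/K$. Unless stated otherwise, derivatives in $\omega$ are taken within $\A$, so gradients lie in $E$ and Hessians act on $E$. A function on $\Delta$ is smooth if it extends to a $C^\infty$ function on $\A$. The product $x\circ y$, quotients and powers of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

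\section{Related Works}
\noindent\textbf{Bilevel Optimization.} With a strongly convex inner problem, the standard guarantee is approximate stationarity~\cite{ghadimi}. The same is true of federated and decentralized methods with local inner problems~\cite{li22,li23,niu}, and of other federated bilevel methods~\cite{fednest,zhang26}. For a single inner problem that is a weighted sum of strongly convex losses, Roy, So and Ma~\cite{roy} describe the manifold of solutions and give an algorithm for finding stationary points. Ivanova and Ablin~\cite{ivanova} show that warm-started solvers can drive data weights to poor sparse solutions. Thudi et al.~\cite{thudi} show that a data-mixing objective becomes convex in the limit of an unrestricted model class. Bolte et al.~\cite{bolte} show that general smooth bilevel problems can encode the minimization of any lower semicontinuous function, with the two levels chosen freely. In our problem the inner losses are strongly convex and determine the outer loss.

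\noindent\textbf{Fair Federated Learning.} FairBatch~\cite{roh} tunes group weights through a bilevel problem, and its authors prove quasi-convexity under suitable conditions when the outer variable is a scalar. FedFB~\cite{zeng} is a federated version with a global inner problem. Papadaki et al.~\cite{papadaki} use a minimax formulation. We know of no earlier description of the landscape produced by local inner problems.

\noindent\textbf{Aggregation of Convex Objectives.} Our question is modeled on the Sonnenschein--Mantel--Debreu theorem~\cite{sonnenschein,mantel74,debreu}, by which aggregate excess demand is essentially arbitrary when there are at least as many consumers as goods. With fewer consumers, restrictions remain~\cite{gp}. The plan of solving a linear equation and then adding a large convex term with no aggregate effect comes from that literature, in particular from Mantel~\cite{mantel76}. Our equation and our cancelling terms are different, and three clients suffice in every dimension. Expressing a loss through tangent planes of a convex function is Savage's representation of proper scoring rules~\cite{savage,gneiting}, and our converse uses Fenchel--Young losses~\cite{blondel}. A sum of Bregman divergences with a \emph{common} generator is minimized at the mean~\cite{banerjee}. For different quadratic generators, Chamberlain and Leamer~\cite{chamberlain} showed that the minimizer, a matrix-weighted average, can lie far from the points being averaged. This is the closest precedent for our results, and our example for Theorem~\ref{thm:stat} builds on it. It locates one point, whereas Theorem~\ref{thm:class} prescribes the whole function.

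\section{Preliminaries}
\textbf{The Fair Objective.} There are $M$ clients and $K\ge2$ groups. Client $m$ has group proportions $p^{(m)}\in\Delta$, all positive, and its average loss on group $a$ is $\ell^{(m)}_a:\R^d\to\R$. Its weighted training loss and its balanced validation loss are
\[
g^{(m)}(\omega,\theta)=\sum_{a=1}^K\omega_a p^{(m)}_a\ell^{(m)}_a(\theta),\qquad f^{(m)}(\theta)=\frac1K\sum_{a=1}^K\ell^{(m)}_a(\theta).
\]
The objective of~\cite[Section 6]{li22} is
\begin{equation}\label{eq:h}
h(\omega)=\frac1M\sum_{m=1}^M h^{(m)}(\omega),\qquad h^{(m)}(\omega)=f^{(m)}(\theta^{(m)}_\omega),\qquad \theta^{(m)}_\omega=\argmin_\theta g^{(m)}(\omega,\theta).
\end{equation}
Rescaling $\omega$ does not change $h$, so we take $\omega\in\Delta$. We have assumed that a group has the same loss in training and validation. This removes sampling error and is a special case of the problem in~\cite{li22}, so our constructions apply to that problem as well.

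\begin{assumption}\label{ass:convex}
Each $\ell^{(m)}_a$ is $C^\infty$ and satisfies $\mu I\preceq\nabla^2\ell^{(m)}_a\preceq LI$, where $0<\mu\le L<\infty$. We put $\kappa=L/\mu$.
\end{assumption}
An \emph{instance} is a choice of losses satisfying Assumption~\ref{ass:convex}. The \emph{ideal weights} $v^{(m)}\in\Delta$ of client $m$ are
\[
v^{(m)}_a=\frac{c_m}{p^{(m)}_a},\qquad c_m=\Big(\sum_a 1/p^{(m)}_a\Big)^{-1}.
\]
They satisfy $g^{(m)}(v^{(m)},\cdot)=Kc_mf^{(m)}$, so they minimize $h^{(m)}$.

\noindent\textbf{Potentials.} We define the \emph{potential} of client $m$, and a linear operator $\T_m$, by
\[
\phi_m(\omega)=-\frac{1}{Kc_m}\min_\theta g^{(m)}(\omega,\theta),\qquad \T_m\phi(\omega)=\ip{\nabla\phi(\omega)}{\omega-v^{(m)}}-\phi(\omega).
\]

\begin{proposition}\label{prop:pot}
For each client $m$, the following statements hold:
\begin{itemize}
\item[a)] The potential $\phi_m$ is smooth and convex near $\Delta$, and $h^{(m)}=\T_m\phi_m$. Moreover, $\nabla^2\phi_m(\omega)\succ0$ if and only if the derivative of $\theta^{(m)}_\omega$ at $\omega$ is injective on $E$.
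\item[b)] Let $\phi\in C^\infty(\A)$ satisfy $\alpha I\preceq\nabla^2\phi\preceq\beta I$ with $\alpha>0$. Then $\phi$ is the potential of $C^\infty$ losses on $\R^{K-1}$ with $(Kv^{(m)}_a/\beta)I\preceq\nabla^2\ell^{(m)}_a\preceq(Kv^{(m)}_a/\alpha)I$.
\end{itemize}
\end{proposition}
Differentiating the definition of $\T_m$ gives
\begin{equation}\label{eq:grad}
\nabla\T_m\phi(\omega)=\nabla^2\phi(\omega)\,(\omega-v^{(m)}).
\end{equation}
In particular, $h^{(m)}$ is nondecreasing along every ray that starts at $v^{(m)}$.

\section{Cancellation among Clients}
By Proposition~\ref{prop:pot}, to realize a function $\psi$ as an objective we must solve
\begin{equation}\label{eq:linear}
\frac1M\sum_{m=1}^M\T_m\phi_m=\psi
\end{equation}
in strongly convex functions. If convexity is ignored, two distinct ideal weights are enough: we split $\psi$ into two parts and integrate each along rays. The difficulty is to repair convexity without changing the sum.

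Consider potentials of the form $q_m(\omega)=r_m(s)$, where $s=\ip{\xi}{\omega}$ and $\xi\in E$. With $s_m=\ip{\xi}{v^{(m)}}$, Eq.~\eqref{eq:grad} gives
\begin{equation}\label{eq:ridge}
\nabla\sum_m\T_mq_m(\omega)=\xi\sum_m r_m''(s)\,(s-s_m).
\end{equation}
If some $s_m$ lie on each side of $s$, this can vanish while every $r_m''(s)$ is positive. Accordingly, we call $\omega$ \emph{contested} if $\ip{\xi}{v^{(i)}}<\ip{\xi}{\omega}<\ip{\xi}{v^{(j)}}$ for some $\xi\in E$ and some clients $i,j$. Convexity needs to be checked only at the other points:

\begin{lemma}\label{lem:convexify}
Let $\phi_1,\dots,\phi_M\in C^\infty(\A)$ have positive definite Hessians at every uncontested point of $\Delta$. Then some instance with $d=K-1$ and strongly convex potentials has $h=\frac1M\sum_m\T_m\phi_m$ on $\Delta$. If every point of $\Delta$ is contested, its condition number can be bounded in terms of the proportions alone.
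\end{lemma}

A point $\omega$ is uncontested exactly when all the vectors $v^{(m)}-\omega$ lie on one ray from the origin. Indeed, if two of them are nonzero and have different directions, the difference of their unit vectors serves as $\xi$. If the ideal weights coincide, every point is therefore uncontested. If they span a line, the uncontested points form the two closed rays of that line that start at the extreme ideal weights. If they are not collinear, there are no uncontested points.

\section{Landscape Analysis}
In this section, we classify the objectives and bound the loss at their stationary points.

\subsection{Additional Assumptions}
An instance is \emph{nondegenerate} if, for all $m$ and $\omega\in\Delta$, the derivative of $\theta^{(m)}_\omega$ is injective on $E$. In words, every change of the weights moves every local model. This condition is used only in Theorem~\ref{thm:class}. Let $\bar p=\frac1M\sum_m p^{(m)}$ denote the pooled proportions. The next assumption is used only in Theorem~\ref{thm:stat}.

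\begin{assumption}\label{ass:het}
For all $m$, $a$ and $\omega\in\Delta$, we have $|p^{(m)}_a/\bar p_a-1|\le\rho\le\frac12$ and $\|\nabla\ell^{(m)}_a(\theta^{(m)}_\omega)\|\le G$.
\end{assumption}

\subsection{Classification of the Objectives}
\begin{theorem}\label{thm:class}
Fix the proportions $p^{(1)},\dots,p^{(M)}$, and let $\psi$ be a smooth function on $\Delta$.
\begin{itemize}
\item[a)] Suppose all ideal weights equal $v$. Then $\psi$ is the objective of a nondegenerate instance if and only if
\[
\nabla\psi(v)=0\qquad\text{and}\qquad\int_0^1\nabla^2\psi\big(v+t(\omega-v)\big)\,dt\succ0\quad\text{for all }\omega\in\Delta.
\]
\item[b)] Suppose the ideal weights span a line $\omega(s)=o+se$, with the two extreme ones at $s=0$ and $s=1$. Then $\psi$ is the objective of a nondegenerate instance if and only if there are symmetric operators $A(s)$ on $E$, defined whenever $\omega(s)\in\Delta$, such that
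\[
A'(s)=\nabla^2\psi(\omega(s)),\quad A(s)e=\nabla\psi(\omega(s)),\quad A(s)\prec0\text{ for }s\le0,\quad A(s)\succ0\text{ for }s\ge1.
\]
\item[c)] Suppose the ideal weights are not collinear. Then $\psi$ is always the objective of a nondegenerate instance. One can take $d=K-1$ and $\kappa\le\kappa_0$, where $\kappa_0$ depends on the proportions but not on $\psi$.
\end{itemize}
\end{theorem}

\begin{remark}
In case c), any nonempty closed subset of $\Delta$ can be the set of global minimizers, since it is the zero set of a nonnegative smooth function. One can also take $\psi(\omega)=\|\omega-\omega^\circ\|^2$, where $\omega^\circ$ gives weight zero to a group that is the rarest at every client. Optimization is then easy, and it discards that group. The condition in case b) involves only the derivatives of $\psi$ along one line, and it holds for $\frac1M\sum_m\|\omega-v^{(m)}\|^2$. Hence two different clients already match any smooth function outside an arbitrarily small neighborhood of that line.
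\end{remark}

\subsection{What Stationarity Certifies}
We measure excess loss and stationarity by
\[
\Ex(\omega)=h(\omega)-\frac1M\sum_m\min_\theta f^{(m)}(\theta),\qquad \gap(\omega)=\max_{\omega'\in\Delta}\ip{\nabla h(\omega)}{\omega-\omega'}.
\]
A point is stationary if its gap is zero. The criterion $\|\nabla h(\omega)\|^2\le\epsilon$ used in~\cite{li22} implies $\gap(\omega)\le\sqrt{2\epsilon}$.

\begin{theorem}\label{thm:stat}
Let $\tau=\max_a\bar p_a/\min_a\bar p_a$.
\begin{itemize}
\item[a)] Under Assumptions~\ref{ass:convex} and~\ref{ass:het}, we have $\min_\Delta\Ex\le\rho^2G^2/(2\mu)$, and every $\omega\in\Delta$ satisfies
\[
\Ex(\omega)\le\frac{3\kappa}{2}\Big(\tau\gap(\omega)+\frac{\rho^2G^2}{\mu}\Big).
\]
\item[b)] Let $\kappa\ge45$ and $0<\rho\le\kappa^{-1/2}$. There is an instance with $M=2$ and $K=3$ that satisfies both assumptions with $\mu=1/5$, $L=\kappa/5$ and $G^2=9/2$, and has an interior strict local minimizer $\omega^\circ$ with $\Ex(\omega^\circ)\ge\kappa\rho^2/810$.
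\end{itemize}
\end{theorem}

\begin{remark}
When $\rho=0$, every stationary point is optimal for all clients at once, however different their losses are. When $\rho=\kappa^{-1/2}$, a local minimizer can be within a constant factor of the trivial bound $\Ex\le G^2/(2\mu)$. Part a) also tolerates sampling error. Suppose $f^{(m)}$ is any smooth $\mu$-strongly convex function whose gradient is within $\delta$ of $\frac1K\sum_a\nabla\ell^{(m)}_a$ at the points $\theta^{(m)}_\omega$. Then the same proof applies with $\rho G+\delta$ in place of $\rho G$.
\end{remark}

\section{Fair Federated Logistic Regression}
The losses behind Theorem~\ref{thm:class} are built for the purpose. We now consider the model used in the experiments of~\cite{li22}, with a ridge term for strong convexity. An instance is \emph{logistic} if every group loss has the form
\[
\ell^{(m)}_a(\theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_i\ip{x_i}{\theta}}\big)+\frac\lambda2\|\theta\|^2,
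\]
where the samples $(x_i,y_i)\in\R^d\times\{\pm1\}$ may depend on $(m,a)$, while $n$, $d$ and $\lambda>0$ do not. A \emph{rescaled objective} is a function $\hat h=\alpha h+\beta$ with $\alpha>0$. It has the same minimizers and stationary points as $h$.

\subsection{Clients with Their Own Data}
\begin{theorem}\label{thm:own}
Fix the proportions. The rescaled objectives of logistic instances are uniformly dense in the continuous functions on $\Delta$ if and only if the ideal weights are not collinear.
\end{theorem}
The non-i.i.d.\ experiment in~\cite{li22} divides each group among three clients in the ratio $2:2:6$. Its ideal weights are non-collinear whenever each client receives the large share of some group, because the $3\times3$ matrix $\frac12\one\one^\top-\frac13I$ of inverse shares is nonsingular.

\subsection{Clients with Shared Data}
That experiment changes only the proportions, and leaves the distribution within each group the same at all clients. To model this, we call an instance \emph{shared} if $\ell^{(m)}_a=\ell_a$ for all $m$, and we write $f=\frac1K\sum_a\ell_a$. The second stage of~\cite{li22} trains one model with the learned weights. Solved exactly, it has excess balanced loss
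\[
\mathcal E(\omega)=f(\bar\theta_\omega)-\min_\theta f(\theta),\qquad \bar\theta_\omega=\argmin_\theta\frac1M\sum_m g^{(m)}(\omega,\theta).
\]
Thus $\mathcal E(u)$ is the excess loss of unweighted training.

\begin{theorem}\label{thm:shared}
Let $K\ge4$, and fix any proportions $p^{(1)},\dots,p^{(M)}$ that are not all equal.
\begin{itemize}
\item[a)] For every continuous $\psi:\Delta\to\R$ and every $\eta>0$, some shared logistic instance has a rescaled objective $\hat h$ such that
\[
\hat h\ge\psi-\eta\ \text{ on }\Delta,\qquad \hat h\le\psi+\eta\ \text{ on an $\eta$-net of }\Delta.
\]
In particular, for any $\omega^\circ\in\Delta$, all global minimizers can be placed within $3\eta$ of $\omega^\circ$.
\item[b)] Suppose also that $\bar p$ differs from every $p^{(m)}$, which is automatic for $M=2$. For every $C>0$, there is a shared logistic instance in which every global minimizer $\omega^*$ of $h$ satisfies $\mathcal E(\omega^*)>C\,\mathcal E(u)$.
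\end{itemize}
\end{theorem}

Neither the bound on $K$ nor the mode of approximation in part a) can be improved:

\begin{proposition}\label{prop:sharp}
Consider arbitrary shared instances, logistic or not.
\begin{itemize}
\item[a)] The conclusion of Theorem~\ref{thm:shared}a) fails if $K=2$. It also fails if $K=3$, $M=2$ and $p^{(2)}/p^{(1)}$ has distinct entries.
\item[b)] For all $K$ and all proportions, the rescaled objectives are not uniformly dense in the continuous functions on $\Delta$.
\end{itemize}
\end{proposition}

\begin{remark}
Theorem~\ref{thm:shared} concerns exact minimizers, so a better optimizer does not help. A change of formulation does. With one global inner problem, a shared instance is a single client with proportions $\bar p$. Alternatively, each client can divide $\omega_a$ by its own $p^{(m)}_a$ in both stages, which needs no communication and makes all ideal weights equal. In either case Theorem~\ref{thm:stat} applies with $\rho=0$.
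\end{remark}

\section{Conclusion}
In this paper, we classified the objectives of fair federated bilevel learning. With equal group proportions, all stationary points are optimal. With three non-collinear clients, the objective can be any smooth function. Even for logistic regression on shared data, unequal proportions leave the optimal weights unrestricted once there are four groups. These are worst-case statements and do not contradict the good empirical results in~\cite{li22}. In particular, we have not bounded the dimension or the sample size of our logistic instances. They show that a guarantee for the learned weights needs quantitative hypotheses, such as the bound on $\kappa\rho^2$ in Theorem~\ref{thm:stat}.

\appendix

\section{Preliminaries}
In this section we fix one client and drop its index where convenient.

\begin{proof}[Proof of Proposition~\ref{prop:pot}]
a) For $\omega$ near $\Delta$, the function $g(\omega,\cdot)$ is still strongly convex. By the implicit function theorem $\theta_\omega$ is smooth, and its derivative in a direction $z\in E$ is
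\begin{equation}\label{eq:dot}
\dot\theta=-H^{-1}\nabla_\theta g(z,\theta_\omega),\qquad H=\nabla^2_\theta g(\omega,\theta_\omega).
\end{equation}
The tangent affine function of $\phi$ at $\omega$ is $\omega'\mapsto-g(\omega',\theta_\omega)/(Kc)$. Evaluating it at $v$ gives $\phi(\omega)+\ip{\nabla\phi(\omega)}{v-\omega}=-f(\theta_\omega)$, which is $h^{(m)}=\T_m\phi_m$. Differentiating $\ip{\nabla\phi(\omega)}{z}=-g(z,\theta_\omega)/(Kc)$ gives $\ip{z}{\nabla^2\phi(\omega)z}=\ip{\dot\theta}{H\dot\theta}/(Kc)$, which proves the remaining claims.

b) For $\theta\in E$, let $\phi^*(\theta)=\max_{\omega\in\A}\{\ip{\theta}{\omega}-\phi(\omega)\}$. By Legendre duality, $\phi^*$ is smooth and $\beta^{-1}I\preceq\nabla^2\phi^*\preceq\alpha^{-1}I$. Define
\begin{equation}\label{eq:fy}
\ell_a(\theta)=Kv_a\big(\phi^*(\theta)-\theta_a\big).
\end{equation}
Since $p_av_a=c$, we have $g(\omega,\theta)=Kc\,(\phi^*(\theta)-\ip{\omega}{\theta})$ for $\omega\in\A$. Its minimum over $\theta$ is $-Kc\,\phi(\omega)$.
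\end{proof}

\begin{lemma}\label{lem:calc}
Write $v=v^{(m)}$.
\begin{itemize}
\item[a)] Let $\omega(s)=o+se$ with $\omega(s_m)=v$, and let $\phi$ be smooth. Then $A(s)=(s-s_m)\nabla^2\phi(\omega(s))$ satisfies $A(s)e=\nabla\T_m\phi(\omega(s))$ and $A'(s)=\nabla^2\T_m\phi(\omega(s))$.
\item[b)] Let $\psi\in C^\infty(\A)$ satisfy $\psi(v)=0$ and $\nabla\psi(v)=0$. Then $\Sv_m\psi(\omega)=\int_0^1t^{-2}\psi(v+t(\omega-v))\,dt$ is smooth, and
\[
\T_m\Sv_m\psi=\psi,\qquad \nabla^2\Sv_m\psi(\omega)=\int_0^1\nabla^2\psi(v+t(\omega-v))\,dt.
\]
\end{itemize}
\end{lemma}
\begin{proof}
a) The first identity is Eq.~\eqref{eq:grad}. Differentiating that equation gives
\begin{equation}\label{eq:hess}
\nabla^2\T_m\phi(\omega)=\nabla^2\phi(\omega)+\nabla^3\phi(\omega)[\omega-v],
\end{equation}
which is the second identity.

b) Put $z=\omega-v$. By Taylor's formula the integrand equals $\int_0^1(1-\sigma)\ip{z}{\nabla^2\psi(v+\sigma tz)z}\,d\sigma$, which is smooth in $(t,z)$. We may therefore differentiate under the integral. This gives the Hessian formula, and also $\T_m\Sv_m\psi(\omega)=\int_0^1\frac{d}{dt}\big[t^{-1}\psi(v+tz)\big]\,dt=\psi(\omega)$.
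\end{proof}

\section{Proof for the Classification}
\subsection{Restoring Convexity}
\begin{proof}[Proof of Lemma~\ref{lem:convexify}]
Call a tuple $(q_1,\dots,q_M)$ \emph{neutral} if the $q_m$ are smooth convex functions on $\A$ with bounded Hessians and $\sum_m\T_mq_m$ is constant on $\Delta$. Sums of neutral tuples are neutral. We construct three kinds.

\emph{At a contested point $\omega_0$.} Choose $\xi,i,j$ as in the definition, and put $s_0=\ip{\xi}{\omega_0}$ and $s_m=\ip{\xi}{v^{(m)}}$. Since $s_i<s_0<s_j$, there are positive numbers $\alpha_m$ with $\sum_m\alpha_m(s_0-s_m)=0$. Keep $\alpha_m(s)=\alpha_m$ for $m\ne i$, and define $\alpha_i(s)$ by $\sum_m\alpha_m(s)(s-s_m)=0$. This function is smooth and positive on an interval around $s_0$. Let $b\ge0$ be a smooth bump supported in that interval with $b(s_0)>0$, and choose $r_m$ with $r_m''=b\alpha_m$. By Eq.~\eqref{eq:ridge}, the functions $q_m=r_m(\ip{\xi}{\cdot})$ form a neutral tuple. Each $\nabla^2q_m(\omega_0)$ is a positive multiple of $\xi\xi^\top$. The admissible vectors $\xi$ form a nonempty open set, which contains a basis of $E$. Summing over this basis gives a neutral tuple whose Hessians are all positive definite at $\omega_0$.

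\emph{At a point $\omega_0\notin\Delta$.} The vectors $\xi$ with $\ip{\xi}{\omega_0}>\max_\Delta\ip{\xi}{\cdot}$ form a nonempty open set. Take $r_m''=b$ for all $m$, with the bump supported above this maximum and positive at $\ip{\xi}{\omega_0}$. Summing over a basis gives the same conclusion.

\emph{Far from $\Delta$.} Let $\zeta$ be smooth, with $\zeta=0$ on $[0,1]$, $0\le\zeta''\le1$, and $\zeta''=1$ on $[2,\infty)$. The functions $q_m(\omega)=\zeta(\|\omega-u\|)$ vanish on $\Delta$ and form a neutral tuple. Their Hessians are at least $I/3$ outside the closed ball $B$ of radius $3$ about $u$.

Multiply the $\phi_m$ by a cutoff that equals $1$ near $\Delta$ and is supported in $B$. Let $U$ be an open set that contains the uncontested points of $\Delta$ and on which all $\nabla^2\phi_m\succ0$. Every point of the compact set $B\setminus U$ is contested or lies outside $\Delta$. A finite sum of the tuples above is therefore a neutral tuple with $\nabla^2q_m\succeq\alpha I$ on $\A\setminus U$ and $\nabla^2q_m\preceq\beta I$ on $\A$, for some $\alpha,\beta>0$.

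For large $t$, each $\phi_m+tq_m$ has a positive definite Hessian both on $U$ and off $U$. These Hessians are bounded above and away from zero, by compactness on $B$ and by the bounds on $q_m$ outside $B$. After adding a constant to $q_1$, we have $\sum_m\T_mq_m=0$ on $\Delta$. Proposition~\ref{prop:pot}b), applied to $\phi_m+tq_m$, gives the instance.

If every point of $\Delta$ is contested, take $U=\emptyset$. Then $\alpha$ and $\beta$ depend only on the proportions. For large $t$ the Hessians lie between $(t\alpha/2)I$ and $2t\beta I$, so $\kappa\le4(\beta/\alpha)\max_{m,a}v^{(m)}_a/\min_{m,a}v^{(m)}_a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}
\emph{Necessity.} In a nondegenerate instance, $\nabla^2\phi_m\succ0$ on $\Delta$. In case a), Eq.~\eqref{eq:grad} gives $\nabla h(v)=0$. By Lemma~\ref{lem:calc}a) with $o=v$ and $e=\omega-v$, the integral in the statement equals $\frac1M\sum_m\nabla^2\phi_m(\omega)\succ0$. In case b), write $v^{(m)}=\omega(s_m)$ and take $A(s)=\frac1M\sum_m(s-s_m)\nabla^2\phi_m(\omega(s))$. Lemma~\ref{lem:calc}a) gives the two identities. The sign conditions hold because all $s_m$ lie in $[0,1]$ and both endpoints occur.

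\emph{Sufficiency.} Extend $\psi$ smoothly to $\A$. By Lemma~\ref{lem:convexify} and Proposition~\ref{prop:pot}a), it suffices to find a smooth solution of Eq.~\eqref{eq:linear} whose Hessians are positive definite at the uncontested points of $\Delta$. In case a), Lemma~\ref{lem:calc}b) shows that $\phi_m=\Sv_m(\psi-\psi(v))-\psi(v)$ is one.

In the other two cases, number the clients so that $v^{(1)}\ne v^{(2)}$. Let $\chi$ be smooth, equal to $0$ near $v^{(1)}$ and equal to $1$ near $v^{(2)}$. For any smooth $\psi_0$, the functions
\begin{equation}\label{eq:split}
\phi_1=M\Sv_1(\chi\psi_0),\qquad\phi_2=M\Sv_2((1-\chi)\psi_0),\qquad\phi_m=0\quad(m>2)
\end{equation}
satisfy $\frac1M\sum_m\T_m\phi_m=\psi_0$. In case c) there are no uncontested points, so taking $\psi_0=\psi$ finishes the proof, including the bound on $\kappa$.

It remains to treat case b), where we may assume $s_1=0$ and $s_2=1$. Extend $A$ to $\R$ by $A'(s)=\nabla^2\psi(\omega(s))$. The identity $A(s)e=\nabla\psi(\omega(s))$ persists, since its two sides have the same derivative. Let $\bar s=\frac1M\sum_ms_m\in(0,1)$, and let $b$ be a smooth function supported in $(0,1)$ and equal to $1$ near $\bar s$. Define
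\[
H_1(s)=\Big(\frac{1-b(s)}{s-\bar s}+\frac{Mb(s)}{s}\Big)A(s),\qquad H_m(s)=\frac{1-b(s)}{s-\bar s}A(s)\quad(m\ge2).
\]
These functions are smooth and satisfy $\frac1M\sum_m(s-s_m)H_m(s)=A(s)$. They are positive definite when $s\notin(0,1)$ and $\omega(s)\in\Delta$, that is, at the uncontested points of $\Delta$.

Each $H_m$ is the Hessian of a smooth function along the line. To see this, choose $\gamma_m:\R\to E$ and $a_m:\R\to\R$ with $\gamma_m'=H_me$ and $a_m'=\ip{\gamma_m}{e}$. For $y\in E$ orthogonal to $e$, put
\[
\tilde\phi_m(\omega(s)+y)=a_m(s)+\ip{\gamma_m(s)}{y}+\tfrac12\ip{y}{H_m(s)y}.
\]
Differentiating twice at $y=0$ gives $\nabla^2\tilde\phi_m(\omega(s))=H_m(s)$.

By Lemma~\ref{lem:calc}a), the remainder $\psi_0=\psi-\frac1M\sum_m\T_m\tilde\phi_m$ has zero gradient and zero Hessian on the line. After adding a constant to $\tilde\phi_1$, it also vanishes there. Hence $\chi\psi_0$ and $(1-\chi)\psi_0$ have zero Hessian on the line. By Lemma~\ref{lem:calc}b), so do the functions in Eq.~\eqref{eq:split}. Adding them to the $\tilde\phi_m$ gives a solution of Eq.~\eqref{eq:linear} whose Hessians on the line are the $H_m$. \qed

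\section{Proof for the Stationarity Bound}
\subsection{Proof of Theorem~\ref{thm:stat}a)}
Let $\bar v=\bar c/\bar p\in\Delta$, where $\bar c=(\sum_a1/\bar p_a)^{-1}$. Fix $\omega\in\Delta$ and a client, drop its index, and evaluate all derivatives at $\theta_\omega$. Then
\[
\nabla_\theta g(\bar v,\theta_\omega)=K\bar c\,(\nabla f+\varepsilon),\qquad \varepsilon=\frac1K\sum_a\Big(\frac{p_a}{\bar p_a}-1\Big)\nabla\ell_a,\qquad\|\varepsilon\|\le\rho G.
\]
Strong convexity gives $\|\nabla f\|^2\ge2\mu\Ex_m$, where $\Ex_m=f(\theta_\omega)-\min f$. At $\omega=\bar v$ we have $\nabla f=-\varepsilon$, which proves the bound on $\min\Ex$.

For general $\omega$, put $W=\ip{\bar p}{\omega}$. Assumption~\ref{ass:het} gives $\frac12\mu WI\preceq H\preceq\frac32LWI$. Using Eq.~\eqref{eq:dot} with $z=\omega-\bar v$, and $\nabla_\theta g(\omega,\theta_\omega)=0$, we obtain
\begin{align*}
\ip{\nabla h^{(m)}(\omega)}{\omega-\bar v}&=K\bar c\,\ip{\nabla f}{H^{-1}(\nabla f+\varepsilon)}\\
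&\ge\frac{K\bar c}{2}\Big(\ip{\nabla f}{H^{-1}\nabla f}-\ip{\varepsilon}{H^{-1}\varepsilon}\Big)\ge\frac{K\bar c}{W}\Big(\frac{2\Ex_m}{3\kappa}-\frac{\rho^2G^2}{\mu}\Big).
\end{align*}
The average of the left side over $m$ is at most $\gap(\omega)$. Since $W\le\max_a\bar p_a$ and $K\bar c\ge\min_a\bar p_a$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:stat}b)}
Index the clients by $\pm$ and take $v^\pm=\frac13(1\pm\rho,\,1\mp\rho,\,1)$. The two constants $c_m$ agree, so $p^\pm_a/\bar p_a=3v^\mp_a\in[1-\rho,1+\rho]$. Choose an orthonormal basis $e_1,e_2$ of $E$ with $v^\pm=u\pm\sigma e_1$, where $\sigma=\sqrt2\rho/3$. Put
\[
\gamma=\sqrt{\frac{45}{4\kappa}}\le\frac12,\qquad D=\frac{\sigma}{2\gamma},\qquad\omega^\circ=u+De_2,\qquad H_\pm=\begin{pmatrix}1&\pm\gamma\\ \pm\gamma&2\gamma^2\end{pmatrix}.
\]
Since $D^2=2\kappa\rho^2/405\le2/405$, the point $\omega^\circ$ is interior. With $z=\omega-\omega^\circ$ and $\delta=D/4$, define
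\[
\phi_\pm(\omega)=\tfrac12\ip{z}{H_\pm z}+\zeta(z),\qquad\zeta(z)=\tfrac12\|z\|^2+\delta^2-\delta\sqrt{\delta^2+\|z\|^2}.
\]
We have $0\preceq\nabla^2\zeta\preceq I$, and $\zeta$ vanishes at $0$ together with its first three derivatives. The matrices $H_\pm$ have determinant $\gamma^2$ and trace at most $3/2$. Hence $\frac23\gamma^2I\preceq\nabla^2\phi_\pm\preceq\frac52I$.

Because $3v^\pm_a\in[\frac12,\frac32]$, the losses in Eq.~\eqref{eq:fy} satisfy Assumption~\ref{ass:convex} with $\mu=1/5$ and $L=9/(4\gamma^2)=\kappa/5$. The gradient $\nabla\ell_a(\theta_\omega)$ is $3v_a^\pm$ times the difference between $\omega$ and the $a$-th vertex of $\Delta$. So Assumption~\ref{ass:het} holds with $G^2=9/2$.

By Eqs.~\eqref{eq:grad} and~\eqref{eq:hess},
\[
\nabla h(\omega^\circ)=\frac12\sum_\pm H_\pm\binom{\mp\sigma}{D}=\binom{0}{2\gamma^2D-\gamma\sigma}=0,\qquad\nabla^2h(\omega^\circ)=\frac{H_++H_-}{2}\succ0.
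\]
Thus $\omega^\circ$ is a strict local minimizer. Finally, $h^\pm(\omega^\circ)=0$ and $\min f^\pm=-\phi_\pm(v^\pm)$. For $\|z\|\ge D$ we have $\zeta(z)\ge\frac12\|z\|^2-\delta\|z\|\ge D^2/4$. Therefore $\Ex(\omega^\circ)\ge D^2/4=\kappa\rho^2/810$. \qed

\section{Proof for Logistic Regression}
Consider a family $\ell_1,\dots,\ell_K$ satisfying Assumption~\ref{ass:convex}, and let $V(w)=\min_\theta\sum_aw_a\ell_a(\theta)$. Its \emph{profile} $F(w)$ is the value of $\frac1K\sum_a\ell_a$ at the minimizer. This is the objective of a single client with uniform proportions, whose potential is $-V$. By Proposition~\ref{prop:pot},
\begin{equation}\label{eq:profile}
F(w)=V(w)+\ip{\nabla V(w)}{u-w}.
\end{equation}
We call a function \emph{radially monotone} if it is nondecreasing along every ray from $u$. By Eq.~\eqref{eq:grad}, every profile is radially monotone. Put
\[
P_m\omega=\frac{p^{(m)}\circ\omega}{\ip{p^{(m)}}{\omega}},\qquad\bar P\omega=\frac{\bar p\circ\omega}{\ip{\bar p}{\omega}}.
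\]
If client $m$ has profile $F^{(m)}$, then $h^{(m)}(\omega)=F^{(m)}(P_m\omega)$. A shared instance with profile $F$ has
\begin{equation}\label{eq:hF}
h(\omega)=h_F(\omega):=\frac1M\sum_mF(P_m\omega),\qquad\mathcal E(\omega)=F(\bar P\omega)-F(u).
\end{equation}

\subsection{Approximation by Logistic Losses}
\begin{lemma}\label{lem:logistic}
For any profiles $F^{(1)},\dots,F^{(M)}$ and $\eta>0$, there are a logistic instance with profiles $F^{(m)}_{\log}$, a number $\alpha>0$ and numbers $\beta_m$ such that $|\alpha F^{(m)}_{\log}+\beta_m-F^{(m)}|\le\eta$ on $\Delta$.
\end{lemma}
\begin{proof}
First consider one family. Its function $V$ is smooth and concave near a compact convex neighborhood $\mathcal N$ of $\Delta$ in $\A$. After adding a constant to the losses, we may assume that every tangent plane of $V$ at a point of $\mathcal N$ is at least $2$ on $\mathcal N$. By taking finitely many tangent planes and perturbing them, we can approximate $V$ uniformly on $\mathcal N$ by functions
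\[
V_J(w)=\min_{1\le j\le J}\ip{\gamma_j}{w},\qquad\gamma_j\in\mathbb Q^K,\qquad1\le\ip{\gamma_j}{w}\le C\ \text{ on }\mathcal N,
\]
where $C$ is an integer. In particular, all entries $\gamma_{ja}$ are positive.

Let $\soft(t)=\log(1+e^t)$, so that $t_+\le\soft(Nt)/N\le t_++(\log2)/N$. The convex function $\nu(t)=2\soft(-t\log2)+\soft(t\log2)$ has the unique minimizer $t=1$. For a positive integer $N$ and $\theta=(\theta_0,\dots,\theta_J)$, define
\[
\tilde\ell_a(\theta)=\frac1N\sum_{j=1}^J\gamma_{ja}\soft(N\theta_j)+\frac CN\soft\Big(N\theta_0-N\sum_{j=1}^J\theta_j\Big)+N\big(\nu(\theta_0)-\nu(1)\big)+\frac{\|\theta\|^2}{N}.
\]
For $w\in\mathcal N$, the sum $\sum_aw_a\tilde\ell_a$ is the same expression with $\ip{\gamma_j}{w}$ in place of $\gamma_{ja}$. It is strongly convex, so its minimum $\tilde V(w)$ is concave and is smooth in the interior of $\mathcal N$.

Set $\theta_0=\theta_j=1$ for an index $j$ attaining $V_J(w)$, and set the other coordinates to zero. This gives $\tilde V(w)\le V_J(w)+((J+1)C\log2+2)/N$. For a lower bound, note that
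\[
\sum_j\ip{\gamma_j}{w}(\theta_j)_++C\Big(\theta_0-\sum_j\theta_j\Big)_+\ge V_J(w)\,\theta_0\ge V_J(w)-C|\theta_0-1|.
\]
Hence $\tilde V(w)\ge V_J(w)-\sup_t\{C|t-1|-N(\nu(t)-\nu(1))\}$. The supremum tends to zero as $N\to\infty$, because $\nu$ is convex with a unique minimizer. A sequence of functions $\tilde V$ therefore converges to $V$ uniformly on $\mathcal N$.

If differentiable convex functions converge pointwise on an open convex set to a finite differentiable convex function, their gradients converge uniformly on compact subsets~\cite[Theorem 25.7]{rock}. By Eq.~\eqref{eq:profile}, the profiles of the families $\tilde\ell$ converge to $F$ uniformly on $\Delta$.

Finally, every term $\soft(\ip{x}{\theta})$ is the logistic loss of one sample, and its coefficient in $\tilde\ell_a$ is a positive rational. Multiply by a common denominator $D$ and read these coefficients as multiplicities. Pad each group to a common size $n$ with samples whose features are zero. With $\lambda=2D/(nN)$, the logistic group losses equal $(D/n)\tilde\ell_a$ up to additive constants. Such constants do not move the minimizers and shift the profile by a constant. For several families, use the same $J$, $N$, $D$ and $n$ for all of them.
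\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:own}]
If the ideal weights are not collinear, approximate the given continuous function by a smooth one, realize it by Theorem~\ref{thm:class}c), and apply Lemma~\ref{lem:logistic}. If they are collinear, they lie on a line through the interior of $\Delta$. By Eq.~\eqref{eq:grad}, every objective is nondecreasing along this line beyond the last ideal weight. This property survives rescaling and uniform limits.
\end{proof}

\subsection{Profiles of a Single Client}
\begin{lemma}\label{lem:radial}
Every continuous radially monotone function $F$ on $\Delta$ is a uniform limit of rescaled logistic profiles.
\end{lemma}
\begin{proof}
Use the coordinate $z=w-u$, and let $\T$ and $\Sv$ be the operators for the ideal weight $u$. We may assume that $F=0$ at $z=0$. Extend $F$ continuously to $E$ by keeping it constant on each ray after the ray leaves the simplex. Fix $\eta>0$ and put
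\[
F_1(z)=\int\big(F(Bz)-\eta\big)_+\,\varrho(B)\,dB,
\]
where $\varrho$ is a smooth probability density on the linear maps of $E$, supported close to the identity. Then $F_1$ is radially monotone and vanishes on a ball $\|z\|\le\epsilon$. If the support is small enough, it is within $2\eta$ of $F$ on the simplex. It is also smooth. Indeed, near $z_0\ne0$ we can write $z=C_zz_0$ with $C_z=I+(z-z_0)z_0^\top/\|z_0\|^2$, and the substitution $B\mapsto BC_z^{-1}$ moves all dependence on $z$ into $\varrho$ and a smooth Jacobian.

Let $\phi=\Sv F_1+\eta\|z\|^2$, so that $\T\phi=F_1+\eta\|z\|^2$. We have $\nabla^2\phi=2\eta I$ for $\|z\|\le\epsilon$. By Eq.~\eqref{eq:grad}, we also have $\ip{z}{\nabla^2\phi\,z}\ge2\eta\|z\|^2$ everywhere. Let $\Pi_z$ be the projection orthogonal to $z$. By compactness, there is $t>0$ with $\nabla^2\phi+t\Pi_z\succ0$ for $\epsilon\le\|z\|\le1$.

For $0<\delta\le1$, let $N_\delta(z)=\sqrt{\delta^2+\|z\|^2}$. This function is convex, and $\nabla^2N_\delta\succeq\Pi_z/2$ for $0<\|z\|\le1$. Moreover, $|\T N_\delta|=\delta^2/N_\delta\le\delta$. Thus $\phi+2tN_\delta$ has a positive definite Hessian on the simplex. By Lemma~\ref{lem:convexify} with $M=1$, the function $\T(\phi+2tN_\delta)$ is a profile. It is within $3\eta+2t\delta$ of $F$, and $t$ does not depend on $\delta$. Take $\delta\le\eta/t$ and apply Lemma~\ref{lem:logistic}.
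\end{proof}

\subsection{Generic Weights}
Let $K\ge4$, and let $\F$ be the countable field generated by the entries of the $p^{(m)}$. Call $\omega^1,\dots,\omega^N\in\Delta$ \emph{generic} if they are the normalizations of positive vectors $x^1,\dots,x^N$ whose $NK$ entries are algebraically independent over $\F$. Generic tuples are dense. Counting transcendence degrees gives the following fact:
\begin{quote}
$(\ast)$ The entries of $x^i$ cannot all lie in a field generated over $\F$ by the entries of the other $x^k$ and three further real numbers.
\end{quote}
Let $\Sigma$ be the union of the segments $[u,P_m\omega^i]$ over all $m$ and $i$.

\begin{lemma}\label{lem:generic}
Let $\omega^1,\dots,\omega^N$ be generic, and suppose the proportions are not all equal.
\begin{itemize}
\item[a)] Suppose $q\circ x^i=\alpha\one+\beta\,q'\circ x^k$, where $q,q'\in\F^K$ are positive and $\alpha,\beta\in\R$. Then $i=k$, $\alpha=0$ and $q=\beta q'$.
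\item[b)] If $\omega\in\Delta$ and $P_m\omega\in\Sigma$ for every $m$, then $\omega$ is one of the $\omega^i$.
\end{itemize}
\end{lemma}
\begin{proof}
a) If $i\ne k$, the equation contradicts $(\ast)$. If $i=k$ and $\alpha\ne0$, then $x^i=\alpha/(q-\beta q')$, which again contradicts $(\ast)$.

b) For every $m$ there are indices $\pi(m)$, $i(m)$ and numbers $\alpha_m,\beta_m\ge0$, not both zero, such that
\begin{equation}\label{eq:leg}
p^{(m)}\circ\omega=\alpha_m\one+\beta_m\,p^{(\pi(m))}\circ x^{i(m)}.
\end{equation}
In particular, $\omega$ is positive. Let $d_H(p,p')=\max_{a,b}\log\frac{p_ap'_b}{p_bp'_a}$ be Hilbert's projective distance. Number the clients so that $d_H(p^{(1)},p^{(2)})$ is the largest among all pairs. Then $r=p^{(1)}/p^{(2)}$ is not constant. Eliminating $\omega$ from the first two equations gives
\[
\alpha_1\one-\alpha_2r=\beta_2\,q\circ x^{i(2)}-\beta_1\,q'\circ x^{i(1)},\qquad q=r\circ p^{(\pi(2))},\quad q'=p^{(\pi(1))}.
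\]
Since $r$ is not constant, $\beta_1$ and $\beta_2$ are not both zero. After division by a nonzero one of them, the equation involves only three real parameters. By $(\ast)$, we get $i(1)=i(2)$. Writing $x=x^{i(1)}$, we have
\begin{equation}\label{eq:coord}
\alpha_1-\alpha_2r_a=(\beta_2q_a-\beta_1q'_a)\,x_a\qquad\text{for all }a.
\end{equation}
By $(\ast)$ again, the factor in parentheses vanishes for some $a$, which we now fix. Thus $\alpha_1=\alpha_2r_a$ and $\beta_1=\beta_2q_a/q'_a>0$.

We claim that $\alpha_2=0$. Suppose not. For each $b$ with $r_b\ne r_a$, Eq.~\eqref{eq:coord} gives $x_b\in(\alpha_2/\beta_2)\F$. By algebraic independence there is at most one such $b$, and since $r$ is not constant there is exactly one. Hence $d_H(p^{(1)},p^{(2)})=|\log(r_b/r_a)|$. Put
\[
t=\frac{\alpha_1}{p^{(1)}_a\omega_a}=\frac{\alpha_2}{p^{(2)}_a\omega_a}\in(0,1),\qquad\xi_m=\frac{p^{(\pi(m))}_bx_b}{p^{(\pi(m))}_ax_a}.
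\]
For $m=1,2$, Eq.~\eqref{eq:leg} gives $p^{(m)}_b\omega_b/(p^{(m)}_a\omega_a)=t+(1-t)\xi_m$. Therefore
\[
\frac{r_b}{r_a}=\frac{t+(1-t)\xi_1}{t+(1-t)\xi_2}.
\]
This number is not $1$, so it lies strictly between $1$ and $\xi_1/\xi_2$. It follows that
\[
d_H(p^{(1)},p^{(2)})<|\log(\xi_1/\xi_2)|\le d_H(p^{(\pi(1))},p^{(\pi(2))}),
\]
contrary to the choice of clients $1$ and $2$.

So $\alpha_1=\alpha_2=0$, and $\omega=\beta_1\,y\circ x$ with $y=p^{(\pi(1))}/p^{(1)}\in\F^K$. Substitute this into Eq.~\eqref{eq:leg} for an arbitrary $m$. Part a) shows that $p^{(\pi(m))}$ is proportional to $y\circ p^{(m)}$. The map $\pi$ has a cycle, say of length $k$, and following it shows that $y^k$ is a constant vector. Hence $y$ is constant and $\omega=\omega^{i(1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shared}}
We use two kinds of continuous radially monotone functions. The first is $F_\Sigma(w)=\dist(w,\Sigma)$. It is radially monotone because $\Sigma$ is star-shaped about $u$, which gives $F_\Sigma(u+tz)\le tF_\Sigma(u+z)$ for $0\le t\le1$. By Lemma~\ref{lem:generic}b), the function $h_{F_\Sigma}$ vanishes exactly at $\omega^1,\dots,\omega^N$. The second is a \emph{cone function} $\|z\|\,\gamma(z/\|z\|)$, where $z=w-u$ and $\gamma\ge0$ is continuous. A cone function can take any prescribed nonnegative values at finitely many points that lie on distinct open rays from $u$.

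a) Add a constant so that $\psi\ge0$, and choose a generic $\eta$-net $\omega^1,\dots,\omega^N$. By Lemma~\ref{lem:generic}a), the points $P_m\omega^i$ differ from $u$, and two of them lie on the same ray only if they have the same index $i$ and the same proportions. So there is a cone function $F_0$ with $F_0(P_m\omega^i)=\psi(\omega^i)$ for all $m$ and $i$.

Let $F=F_0+\Lambda F_\Sigma$ with $\Lambda>0$. Then $h_F=\psi$ on the net. The compact set $\{h_{F_0}\le\psi-\eta/2\}$ misses the net, so $h_{F_\Sigma}$ is bounded away from zero on it. For large $\Lambda$, we therefore have $h_F\ge\psi-\eta/2$ on all of $\Delta$. By Lemma~\ref{lem:radial}, a rescaled logistic profile is within $\eta/2$ of $F$, and Eq.~\eqref{eq:hF} gives both inequalities.

For the last statement, take $\psi(\omega)=\|\omega-\omega^\circ\|$. Then $\min\hat h\le2\eta$, so every minimizer has $\psi\le3\eta$.

b) Take a single generic point $\omega^1$. Since $\bar p\in\F^K$ differs from every $p^{(m)}$, Lemma~\ref{lem:generic}a) shows that $\bar P\omega^1\ne u$ and that the ray from $u$ through $\bar P\omega^1$ contains no $P_m\omega^1$. By $(\ast)$, this ray does not contain $\bar p$ either, unless $\bar p=u$. So there is a cone function $F_0$ that equals $1$ at $\bar P\omega^1$ and vanishes at $\bar p$ and at every $P_m\omega^1$.

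Let $F=\Lambda F_0+F_\Sigma$ with $\Lambda>CF_\Sigma(\bar p)$. Then $h_F\ge0$ vanishes only at $\omega^1$. Since $\bar Pu=\bar p$ and $F(u)=0$, we also have
\[
F(\bar P\omega^1)-F(u)>C\,\big(F(\bar Pu)-F(u)\big).
\]
Take rescaled logistic profiles that converge uniformly to $F$. The global minimizers of their objectives converge to $\omega^1$, so the strict inequality eventually holds at all of them. It is unaffected by rescaling, and by Eq.~\eqref{eq:hF} it is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
Extend each profile $F$, and each function on $\Delta$, to the positive orthant so that it is constant on rays from the origin. Radial monotonicity then says that $F(w+t\one)\le F(w)$ for $t\ge0$. A shared objective is $h(\omega)=\frac1M\sum_mF(p^{(m)}\circ\omega)$.

a) If $K=2$, every objective is nondecreasing beyond the last ideal weight. For small $\eta$, this excludes any $\psi$ that decreases strictly there.

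Now let $K=3$, $M=2$ and $r=p^{(2)}/p^{(1)}$. For small $\beta,\gamma>0$, put
\[
x=\frac{r-\gamma\one}{\one-\beta r^2},\qquad x'=\one+\beta\,r\circ x.
\]
Then $r\circ x'=x+\gamma\one$. Hence $F(x')\le F(r\circ x)$ and $F(r\circ x')\le F(x)$, so every shared objective satisfies
\[
h(x'/p^{(1)})\le h(x/p^{(1)}).
\]
At $\beta=\gamma=0$, the partial derivatives of $\log x$ are $r^2$ and $-1/r$. The vectors $\one$, $r^2$ and $1/r$ are linearly independent, because a nonzero polynomial $a_0+a_1t+a_3t^3$ has at most two positive roots. By the inverse function theorem, the normalizations of $x/p^{(1)}$ therefore cover a nonempty open set $O\subset\Delta$ close to the normalization of $r/p^{(1)}$. The normalizations of $x'/p^{(1)}$ stay close to $v^{(1)}$, which is a different point. Choose $\psi$ equal to $0$ on $O$ and equal to $1$ at all of the latter points. For small $\eta$, the net contains a point of $O$, where $\hat h\le\eta$, while its partner has $\hat h\ge1-\eta$. This contradicts the displayed inequality.

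b) Here $\partial_a$ denotes the ordinary partial derivative on the orthant. Define
\[
(Q_a\varphi)(\omega)=\frac1M\sum_mp^{(m)}_a\,\varphi(p^{(m)}\circ\omega).
\]
These operators commute and preserve signs, and $\partial_ah=Q_a\partial_aF$. Since $\sum_a\partial_aF\le0$, every shared objective satisfies
\[
\mathcal Lh:=\sum_a\Big(\prod_{b\ne a}Q_b\Big)\partial_ah=Q_1\cdots Q_K\sum_a\partial_aF\le0.
\]
This inequality survives rescaling, and it survives uniform limits in the sense of distributions. If $F$ is a nonconstant profile, then $\mathcal Lh_F<0$ somewhere. Hence $-h_F$ is not a uniform limit of rescaled shared objectives. \qed

\end{document}
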